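# On data-dependent priors in sequential prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best guarantees for sequential prediction with a class of VC dimension $d$ often assume that the learner knows the distribution of the features. We ask when the data can replace this knowledge. We let a prior depend on a subset of the sample that is then left out of the fit, which resembles a device studied by Dziugaite et al. (2021). Our prior sums over all such subsets, and we apply it to two open problems. For log loss, it gives the optimal cumulative bound $O(d\log(T/d))$ for every VC class and every unknown feature distribution. The previous bound was $O(d\log^2T)$. For prediction with abstention under oblivious clean-label injections, it gives total error $O(\sqrt{dT\log(T/d)})$ for every VC class, which is optimal up to the logarithm. We complete the second answer by showing that against adaptive injections the distribution cannot be replaced. On a class of VC dimension at most two, every learner has total error at least $(T-1)/2$.

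## 1 INTRODUCTION

We study the prediction of $T$ binary labels, one at a time, with a hypothesis class $\mathcal H$ of VC dimension $d$. When an adversary chooses the features, finite VC dimension is not enough (Littlestone, 1988). When some or all of the features are drawn i.i.d. from a distribution $\mu$, much more is possible, and the best algorithms often use $\mu$ to decide how much weight each labeling deserves. We think of such weights as an *oracle prior*. Whether the data can do the oracle's job has been asked in two forms.

The first concerns log loss, or equivalently the compression of labels given features. If $\mu$ is known, a prior built on a fine $L_1(\mu)$ cover of $\mathcal H$ gives regret $O(d\log T)$ (Bhatt and Kim, 2021). For unknown $\mu$, Wu, Heidari, Grama and Szpankowski (2023) introduced stochastic sequential covers and obtained $O(d\log^2T)$. Roughly, a one-inclusion predictor makes $d\log T$ mistakes, and each mistake takes $\log T$ nats to locate. They removed the second logarithm under additional assumptions, such as finite star number, and left the case of general VC classes open.

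The second concerns robustness. In the model of Goel, Hanneke, Moran and Shetty (2023), an adversary injects correctly labeled points into an i.i.d. stream. The learner may abstain. It pays for every mistake and for every abstention on a point that was not injected. Given $\mu$, Goel et al. achieve total error $O(d^2\log T)$. Without $\mu$, they achieve $\tilde O(\sqrt T)$ for classes of VC dimension one and for rectangles, and they ask about general VC classes.

Edelman and Goel (2026) showed that $\Omega(\sqrt T)$ is necessary without $\mu$, and obtained $\tilde O(T^{2/3})$ for halfplanes. Yu and Blanchard (2026) obtained roughly $T^{3/4}$ for all VC classes against oblivious adversaries, along with lower bounds. Against adaptive adversaries, their guarantees need further structure on the class.

We take the contrast between oracle and data-dependent priors from the work of Dziugaite, Hsu, Gharbieh, Arpino and Roy (2021) on PAC-Bayes bounds. They let the prior depend on a subsample $S_J$ and remove $S_J$ from the empirical risk. This device was known (Ambroladze et al., 2007), but they showed that such a prior need not be an approximation to the oracle prior. It should be judged by weighing what $S_J$ contributes against the cost of excluding it. That view suits our problems, where $\mu$ cannot be estimated accurately enough, or cannot be estimated at all.

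We call a subset $J$ of the sample *free* if the hypotheses that fit the data outside $J$ can label $J$ arbitrarily. The prior weight of a labeling is its (weighted) number of free subsets. A surprising label destroys most free subsets. New ones must contain the newest point, and by exchangeability such subsets carry at most a $d/t$ fraction of the weight on average in round $t$. These two facts give both of our upper bounds.

Theorem 4.1 answers the question of Wu et al. with the optimal order in both $d$ and $T$. Theorem 5.1 answers the question of Goel et al. positively for oblivious adversaries, with the optimal exponents of $d$ and $T$. Theorem 6.1 answers it negatively for adaptive adversaries. There, knowing $\mu$ separates logarithmic error from the error of coin flipping.

Several ingredients come from earlier work. Free subsets are the cubes through a vertex of the one-inclusion graph of Haussler, Littlestone and Warmuth (1994), and are a local version of strongly shattered sets (Bollobás and Radcliffe, 1995). Our counting step resembles Pajor's (1985) proof of the Sauer–Shelah lemma. Alon, Hanneke, Holzman and Moran (2021) used counts of shattered sets as a halving potential on a known domain. Goel et al. used the probability that fresh draws from $\mu$ are shattered and, for $d=1$, a leave-one-out count. Edelman and Goel used potentials built from small subsets of the sample. Exposing a random permutation backwards and then applying the Sauer–Shelah lemma follows Wu et al. To our knowledge, the prior of Section 3 and the three theorems above are new.

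## 2 PRELIMINARIES

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class of VC dimension at most $d$, where $d\ge1$. A *sample* is a sequence $S=((x_1,y_1),\dots,(x_n,y_n))$, possibly with repeated features. It is *realizable* if some $h\in\mathcal H$ has $h(x_i)=y_i$ for all $i$. We write $x^n=(x_1,\dots,x_n)$ and $[n]=\{1,\dots,n\}$. Logarithms are natural.

Learners are measurable and may be randomized. For the upper bounds, we make the usual assumption that the set of realizable samples is measurable. The one result on VC classes that our proofs use is the following.

**Theorem 2.1** (Sauer, 1972; Shelah, 1972). *For $T\ge d$, the class $\mathcal H$ realizes at most $\sum_{i\le d}\binom Ti\le(eT/d)^d$ labelings of any $T$ points.*

A *forecaster* gives a probability $q(y\mid S,x)$ to each label $y$ of a new point $x$, having seen a sample $S$. Writing $S_t$ for the first $t$ examples, we put
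$$
q(y^T\,\|\,x^T)=\prod_{t=1}^Tq(y_t\mid S_{t-1},x_t).
$$
The cumulative log loss is $-\log q(y^T\|x^T)$. We write $h(x^T)$ for the sequence of labels that $h$ gives to $x^T$.

A *stochastic sequential cover* of $\mathcal H$ with confidence $1-\delta$ is a set $\mathcal G$ of maps from finite feature sequences to $\{0,1\}$ with the following property. For every $\mu$, with probability at least $1-\delta$ over $X^T\sim\mu^T$, every $h\in\mathcal H$ has some $g\in\mathcal G$ with $g(X^t)=h(X_t)$ for all $t\le T$.

In the *injection model*, a distribution $\mu$ and a target $h^*\in\mathcal H$ are fixed in advance and hidden from the learner. In each round, the adversary first decides whether to inject. If it does, it chooses $X_t$. Otherwise the round is *natural*, and $X_t$ is a fresh draw from $\mu$. The learner sees $X_t$ but not the type of the round. It outputs a label or abstains, and then sees $h^*(X_t)$.

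We write $\mathrm{Mis}$ for the number of wrong labels output, and $\mathrm{Abs}$ for the number of abstentions in natural rounds. The *total error* is $\mathrm{Mis}+\mathrm{Abs}$. An *oblivious* adversary chooses the times and points of its injections before play, possibly at random and with knowledge of $\mu$ and $h^*$. An *adaptive* adversary may also use the past of the stream.

## 3 A LEAVE-SUBSET-OUT PRIOR

Let $S$ be a sample of size $n$. A set $J\subseteq[n]$ is *free in $S$* if every sample obtained from $S$ by assigning arbitrary labels at the indices in $J$ is realizable. For $\lambda>0$, define
$$
W(S)=\sum_{J\text{ free in }S}\lambda^{|J|}.
$$
We call $\lambda^{|J|}$ the *weight* of $J$. The empty sample has $W=1$, a realizable sample has $W\ge1$, and any other sample has $W=0$. For fixed features, $W$ is an unnormalized prior on labelings. It does not depend on the order of the sample.

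For realizable $S$, define the *share* of the $i$th example by
$$
p_i(S)=\frac1{W(S)}\sum_{J\text{ free in }S,\ i\in J}\lambda^{|J|}.
$$

The prior changes whenever a new feature $x$ arrives, and we need to control that change. Let $S^y$ be $S$ with $(x,y)$ appended. Let $a_y$ be the total weight of the sets $J\subseteq[n]$ that are free in $S^y$. Let $c$ be the total weight of those that are free in both $S^0$ and $S^1$. The next result is proved in Appendix A.

**Proposition 3.1.** *Let $S$ be a realizable sample of size $n$, let $x\in\mathcal X$, and let $y\in\{0,1\}$. Then*
$$
W(S^y)=a_y+\lambda c,\qquad c\le a_y\le W(S),\qquad a_0+a_1\le W(S)+c. \tag{1}
$$
*If $S^y$ is realizable, then $p_{n+1}(S^y)=\lambda c/W(S^y)$. Finally,*
$$
\sum_{i=1}^np_i(S)\le d. \tag{2}
$$

For a prior fixed in advance, the weights of $S^0$ and $S^1$ would sum to the weight of $S$. By (1), our prior exceeds this by at most a multiple of the weight of the free sets that contain the new point. By (2), a typical point has share at most $d/n$.

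**Example 3.2.** Let $\mathcal H$ consist of the indicators of sets with at most one element, and take $\lambda=1$. Suppose that $n$ distinct points have been labeled $0$ and a new point arrives. The uniform prior on realizable labelings predicts $1$ with probability $1/2$, so it can lose $\log2$ in every round.

Our prior has $W(S^0)=n+2$ and $W(S^1)=2$, and predicts $1$ with probability $2/(n+4)$. If the label is $1$, the loss is about $\log n$. But $\log W$ then falls by about the same amount, and it must grow back before such a loss can recur. ◁

## 4 DATA-DEPENDENT PRIORS FOR LOG LOSS

Take $\lambda=1$ and apply Bayes' rule with the current prior:
$$
q(y\mid S,x)=\frac{W(S^y)}{W(S^0)+W(S^1)}. \tag{3}
$$
The denominator is positive when $S$ is realizable. Otherwise, we set $q=1/2$. This forecaster uses neither $\mu$ nor the horizon.

**Theorem 4.1.** *Let $T\ge2d$, and let $X_1,\dots,X_T$ be i.i.d., or merely exchangeable. Then*
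$$
\mathbb E\Big[\max_{h\in\mathcal H}\frac1{q(h(X^T)\,\|\,X^T)}\Big]\le\Big(\frac{eT}d\Big)^{7d}.
$$
*In particular, with probability at least $1-\delta$, the cumulative log loss is at most $7d\log(eT/d)+\log(1/\delta)$ simultaneously for all $h\in\mathcal H$.*

The proof is in Appendix B. The order of the bound cannot be improved, even with knowledge of $\mu$. Indeed, the subsets of $[0,1]$ with at most $d$ elements realize at least $(T/d)^d$ labelings of any $T$ distinct points. Every forecaster gives one of these labelings probability at most $(d/T)^d$.

We give three consequences, proved in Appendix C. The first is the form in which Wu et al. posed the problem.

**Corollary 4.2.** *For $T\ge2d$ and $\delta\in(0,1)$, the class $\mathcal H$ has a stochastic sequential cover with confidence $1-\delta$ and size at most $\lceil(eT/d)^{7d}/\delta\rceil$.*

The other two drop realizability. For $f:\mathcal X\to[0,1]$, let
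$$
\ell_f(x^T,y^T)=\prod_{t=1}^Tf(x_t)^{y_t}(1-f(x_t))^{1-y_t}.
$$
The *regret* of a forecaster $\bar q$ against a class $\mathcal F$ is
$$
\mathrm{Reg}(x^T,y^T)=\log\frac{\sup_{f\in\mathcal F}\ell_f(x^T,y^T)}{\bar q(y^T\|x^T)},
$$
with the convention $0/0=0$. For the class studied by Bhatt and Kim, the labels may be chosen after all the features are known.

**Corollary 4.3.** *Let $\mathcal F=\{x\mapsto\theta_{h(x)}:h\in\mathcal H,\ \theta_0,\theta_1\in[0,1]\}$. There is a forecaster such that, for every $\mu$ and $T\ge2d$,*
$$
\mathbb E_{X^T\sim\mu^T}\Big[\max_{y^T}\mathrm{Reg}(X^T,y^T)\Big]\le9d\log(eT/d).
$$

Recall that the *pseudo-dimension* of $\mathcal F$ is the VC dimension of the maps $(x,u)\mapsto\mathbf 1[u<f(x)]$, for $f\in\mathcal F$.

**Corollary 4.4.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $d$. There is a forecaster such that, for $T\ge2d$ and i.i.d. pairs $(X_t,Y_t)$ from any distribution,*
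$$
\mathbb E\,\mathrm{Reg}(X^T,Y^T)\le6d\log(eT/d).
$$

This covers misspecified logistic regression with no bound on the features or the coefficients.

## 5 DATA-DEPENDENT PRIORS FOR ABSTENTION

Injected points are not exchangeable with the others, so their shares may be large. We therefore take $\lambda$ small. By (1), no point can multiply $W$ by more than $1+\lambda$. The learner predicts only when a mistake would remove a constant fraction of the weight.

> **Algorithm 1.** **Hyperparameter:** $\lambda\in(0,1]$.
> In each round, let $S$ be the sample seen so far and let $x$ be the new point.
> If $\min(a_0,a_1)>\frac23W(S)$, abstain.
> Otherwise, predict a label $y$ that maximizes $a_y$.

**Theorem 5.1.** *Let $T\ge d$. For every $\mu$, every $h^*\in\mathcal H$ and every oblivious adversary, Algorithm 1 satisfies*
$$
\mathrm{Mis}\le\tfrac52\lambda T,\qquad\mathbb E\,\mathrm{Abs}\le\frac{3d}\lambda\log\frac{eT}d.
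$$
*With $\lambda=\sqrt{(d/T)\log(eT/d)}$, its expected total error is at most $\frac{11}2\sqrt{dT\log(eT/d)}$.*

The following lower bound shows that only the logarithm could be removed. It is a product version of the one-dimensional lower bounds of Edelman and Goel (2026) and Yu and Blanchard (2026). Both results are proved in Appendix D.

**Proposition 5.2.** *For every $d$, there is a class of VC dimension $d$ with the following property. For every $T\ge4d$ and every learner, some distribution, target and oblivious adversary force expected total error at least $\sqrt{dT}/32$.*

## 6 ADAPTIVE INJECTIONS

The mistake bound in Theorem 5.1 holds against any adversary. The abstention bound uses the fact that past natural points are exchangeable with the next one, given the injections. An adaptive adversary can break this symmetry by injecting a point that relates to past draws in one way and to future draws in another. No algorithm can avoid the resulting problem.

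**Theorem 6.1.** *There is a class of VC dimension at most two, on a standard Borel space, with the following property. For every $T$ and every learner, some finitely supported $\mu$, fixed target $h^*$ and adaptive adversary force*
$$
\mathbb E[\mathrm{Mis}+\mathrm{Abs}]\ge\frac{T-1}2.
$$

Guessing each label by a fair coin has expected total error $T/2$, so the theorem leaves essentially no room for learning. With $\mu$ known, the same class admits total error $O(\log T)$ by the result of Goel et al. Their algorithm for VC dimension one also shows that two is the smallest possible dimension. Appendix E gives a sketch of the construction and then a complete proof.

# Supplementary Materials

## A Proof of Proposition 3.1

Let $\mathcal A_y$ be the family of subsets of $[n]$ that are free in $S^y$. Then $a_y$ is the weight of $\mathcal A_y$, and $c$ is the weight of $\mathcal A_0\cap\mathcal A_1$. In particular, $c\le a_y$.

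For $J\subseteq[n]$, the set $J\cup\{n+1\}$ is free in $S^y$ exactly when every relabeling of $J$ is realizable with each of the two labels at $x$. This says that $J\in\mathcal A_0\cap\mathcal A_1$. The free sets containing $n+1$ therefore have total weight $\lambda c$. The formulas for $W(S^y)$ and $p_{n+1}(S^y)$ follow.

Deleting an example from a realizable sample leaves it realizable. Hence every member of $\mathcal A_0\cup\mathcal A_1$ is free in $S$. This union has weight $a_0+a_1-c$, so
$$
a_y\le a_0+a_1-c\le W(S).
$$

Finally, the features indexed by a free set are distinct and are shattered by $\mathcal H$. A free set therefore has at most $d$ elements, and
$$
\sum_ip_i(S)=\frac1{W(S)}\sum_{J\text{ free in }S}|J|\,\lambda^{|J|}\le d.\qquad\square
$$

## B Proof of Theorem 4.1

Write $q(S)$ for $q(y^T\|x^T)$ when $S$ has features $x^T$ and labels $y^T$. Write $S_\pi$ for the sample whose $t$th example is the $\pi(t)$th example of $S$. We first treat one labeling presented in random order.

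**Lemma B.1.** *Let $S$ be a realizable sample of size $T\ge2d$, and let $\pi$ be a uniformly random permutation of $[T]$. Then $\mathbb E_\pi[1/q(S_\pi)]\le(eT/d)^{6d}$.*

*Proof.* Let $R_t$ be the first $t$ examples of $S_\pi$, and put $\xi_t=p_t(R_t)$. Apply Proposition 3.1 with $\lambda=1$ to $R_{t-1}$ and the $t$th feature. It gives
$$
W(R_{t-1}^0)+W(R_{t-1}^1)=a_0+a_1+2c\le W(R_{t-1})+3c.
$$
It also gives $c=\xi_tW(R_t)\le2\xi_tW(R_{t-1})$. Substituting in (3) and telescoping,
$$
\frac1{q(S_\pi)}\le\prod_{t=1}^T\frac{(1+6\xi_t)\,W(R_{t-1})}{W(R_t)}\le\prod_{t=1}^T(1+6\xi_t), \tag{4}
$$
because $W(R_0)=1$ and $W(R_T)\ge1$.

Now condition on $\pi(t+1),\dots,\pi(T)$. This determines $\xi_{t+1},\dots,\xi_T$, since $\xi_s$ depends only on $\pi(s)$ and the set $\{\pi(1),\dots,\pi(s)\}$. It also determines the set $\{\pi(1),\dots,\pi(t)\}$, in which $\pi(t)$ is uniformly distributed. By (2), the conditional expectation of $\xi_t$ is at most $d/t$.

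Taking these conditional expectations in (4), for $t=1,2,\dots,T$ in turn, gives
$$
\mathbb E_\pi\frac1{q(S_\pi)}\le\prod_{t=1}^T\Big(1+\frac{6d}t\Big)=\binom{T+6d}{6d}\le\Big(e\Big(1+\frac T{6d}\Big)\Big)^{6d}.
$$
For $T\ge2d$, we have $1+T/(6d)\le T/d$. $\square$

To prove the theorem, define
$$
\Phi(x^T)=\sum_{y^T}\frac1{q(y^T\|x^T)},
$$
where the sum is over the realizable labelings of $x^T$. This is an upper bound on the maximum in the theorem.

The realizable labelings of a permuted feature sequence are the correspondingly permuted realizable labelings. So Lemma B.1 and Theorem 2.1 give, for every $x^T$,
$$
\mathbb E_\pi\,\Phi(x_{\pi(1)},\dots,x_{\pi(T)})\le(eT/d)^d\,(eT/d)^{6d}.
$$
By exchangeability, $\mathbb E\,\Phi(X^T)$ obeys the same bound. The high-probability statement follows from Markov's inequality. $\square$

## C Proofs of Corollaries 4.2–4.4

**Proof of Corollary 4.2.** We use arithmetic coding. Given the features, assign the interval $[0,1)$ to the empty label sequence. Split the interval of $y^{t-1}$ into two half-open subintervals in the proportions $q(\cdot\mid S_{t-1},x_t)$, and assign them to the two extensions of $y^{t-1}$. The interval of $y^t$ has length $q(y^t\|x^t)$ and depends on the features only through $x^t$.

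Let $M=\lceil(eT/d)^{7d}/\delta\rceil$. For $j=0,\dots,M-1$, let $g_j(x^t)$ be the last label of the unique $y^t$ whose interval contains $j/M$.

By Theorem 4.1, with probability at least $1-\delta$ the interval of every labeling $h(X^T)$ has length at least $1/M$. It then contains some $j/M$. The intervals are nested, so $g_j(X^t)=h(X_t)$ for all $t\le T$. $\square$

**Proof of Corollary 4.3.** For a binary string of length $n$ with $k$ ones, let
$$
\kappa=\int_0^1\theta^k(1-\theta)^{n-k}\,d\theta=\frac1{(n+1)\binom nk}
$$
be its Laplace probability. For every $\theta$, this is at least $\theta^k(1-\theta)^{n-k}/(n+1)$. Define
$$
\bar q(y^T\|x^T)=\sum_{b\in\{0,1\}^T}q(b\,\|\,x^T)\;\kappa\big((y_t)_{t:b_t=0}\big)\;\kappa\big((y_t)_{t:b_t=1}\big).
$$
Summing over $y_T$ gives the same expression at horizon $T-1$, so $\bar q$ defines a forecaster.

For a competitor $f=\theta_{h(\cdot)}$, keep only the term $b=h(x^T)$. For every $y^T$, this gives
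$$
\frac{\ell_f(x^T,y^T)}{\bar q(y^T\|x^T)}\le\frac{(T+1)^2}{q(h(x^T)\|x^T)}.
$$
Now apply Theorem 4.1, Jensen's inequality, and the bound $T+1\le\sum_{i\le d}\binom Ti\le(eT/d)^d$. $\square$

**Proof of Corollary 4.4.** Let $q$ be the forecaster (3) for the class of maps $(x,u)\mapsto\mathbf 1[u<f(x)]$. For a sample $S$ of size $T$ and $u\in[0,1]^T$, let $(S,u)$ be the sample with features $(x_t,u_t)$ and labels $y_t$. Define
$$
\bar q(S)=\int_{[0,1]^T}q\big((S,u)\big)\,du.
$$
As before, summing over the last label shows that this defines a forecaster.

Fix $S$ and $f$ with $\ell_f(S)>0$. Let $E$ be the set of $u$ such that $\mathbf 1[u_t<f(x_t)]=y_t$ for all $t$. Then $E$ has volume $\ell_f(S)$, and $(S,u)$ is realizable for $u\in E$.

Lebesgue measure is invariant under permutations of the coordinates. Hence $\bar q(S_\pi)\ge\int_Eq((S,u)_\pi)\,du$ for every $\pi$. By Jensen's inequality,
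$$
\frac{\ell_f(S)}{\bar q(S_\pi)}\le\frac1{\operatorname{vol}E}\int_E\frac{du}{q((S,u)_\pi)}.
$$
Averaging over $\pi$ and applying Lemma B.1 gives $\ell_f(S)\,\mathbb E_\pi[1/\bar q(S_\pi)]\le(eT/d)^{6d}$.

Take the supremum over $f$, noting that $\ell_f(S_\pi)=\ell_f(S)$. For i.i.d. pairs, exchangeability then gives $\mathbb E\,e^{\mathrm{Reg}}\le(eT/d)^{6d}$. Jensen's inequality finishes the proof. $\square$

## D Proofs of Theorem 5.1 and Proposition 5.2

### D.1 Upper bound

Consider round $t$, and let $y$ be its true label. By (1),
$$
W(S_t)\le(1+\lambda)a_y\le(1+\lambda)W(S_{t-1}).
$$
If the learner makes a mistake, then $a_y=\min(a_0,a_1)\le\frac23W(S_{t-1})$. Therefore
$$
1\le W(S_T)\le(1+\lambda)^T(2/3)^{\mathrm{Mis}},
$$
and $\mathrm{Mis}\le\lambda T/\log(3/2)\le\frac52\lambda T$.

If the learner abstains, then $a_0$ and $a_1$ both exceed $\frac23W(S_{t-1})$. By (1),
$$
c\ge a_y-\big(W(S_{t-1})-a_{1-y}\big)>a_y-\tfrac13W(S_{t-1})>\tfrac12a_y.
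$$
An abstention thus implies
$$
p_t(S_t)=\frac{\lambda c}{a_y+\lambda c}>\frac\lambda{2+\lambda}\ge\frac\lambda3. \tag{5}
$$

Condition on the oblivious adversary's choices, and suppose that round $t$ is the $k$th natural round. The sample $S_t$ consists of fixed injected examples and $k$ i.i.d. examples. Permuting the examples permutes their shares, so the $k$ natural examples have the same expected share. By (2), $\mathbb E\,p_t(S_t)\le d/k$.

By (5) and Markov's inequality, the learner abstains in this round with probability at most $(3/\lambda)\min(1,d/k)$. Finally,
$$
\sum_{k=1}^T\min(1,d/k)\le d+d\log(T/d)=d\log(eT/d).
$$
The stated choice of $\lambda$ is at most one, because $\log(eu)\le u$ for $u\ge1$. Substituting it gives the bound on the total error. $\square$

### D.2 Lower bound

The points are pairs $(i,s)$, where $i\in[d]$ and $s$ is a nonempty finite sequence of positive integers. A hypothesis is given by $d$ infinite sequences $\sigma_1,\dots,\sigma_d$. It labels $(i,s)$ by $1$ exactly when $s$ is a prefix of $\sigma_i$. No two points with the same $i$ are shattered, and the $d$ components are labeled independently. The VC dimension is therefore $d$.

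Put $r=\lfloor\sqrt{T/(4d)}\rfloor$ and $N=4r$. Draw all entries of $\sigma_1,\dots,\sigma_d$ independently and uniformly from $[N]$. For $j\in[N]$, let $\mu_j$ be the uniform distribution on the points
$$
\big(i,(\sigma_i(1),\dots,\sigma_i(j-1),u)\big),\qquad i\in[d],\ u\in[N].
$$

Divide the first $Ndr\le T$ rounds into $N$ blocks of length $dr$. Choose $j^*$ uniformly from $[N]$, set $\mu=\mu_{j^*}$, and leave block $j^*$ natural. In every other block $j$, inject i.i.d. draws from $\mu_j$ made before play. Inject a fixed point in any remaining rounds. This adversary is oblivious, and the stream is independent of $j^*$.

Consider a round in block $j$ whose point has component $i$ and last entry $u$. Let $U$ be the set of last entries seen earlier in this block in component $i$. Then $\mathbb E|U|\le r=N/4$, so $|U|\le N/2$ with probability at least $1/2$. The variables $u$, $\sigma_i(j)$ and $U$ are independent. Hence the event
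$$
|U|\le N/2,\qquad u\notin U,\qquad\sigma_i(j)\notin U
$$
has probability at least $1/8$.

The learner's observations determine whether this event holds. When it does, $\sigma_i(j)$ is conditionally uniform on $[N]\setminus U$, so the label is $1$ with conditional probability in $[1/N,1/2]$. Either prediction is then wrong with probability at least $1/N$. An abstention is charged when $j^*=j$, which has conditional probability $1/N$.

The expected total error is therefore at least
$$
Ndr\cdot\frac1{8N}=\frac{dr}8\ge\frac{\sqrt{dT}}{32}.
$$
Some realization of the random choices made before play attains this average. $\square$

## E Proof of Theorem 6.1

*Sketch.* The adversary tosses a fair coin in each round. Natural points have label $0$ and injected points have label $1$. It suffices to make the two kinds indistinguishable when they arrive.

We arrange that every pair of points holds a secret, which is a set of points. As with a one-time pad, neither point alone reveals anything about it. A hypothesis that contains two points must contain their secret, and this keeps the VC dimension at most two.

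The secret that a new point shares with an earlier point in the stream will not depend on the kind of the new point. To achieve this, an injected point must treat past natural points differently from future ones. That is the only use of adaptivity.

### E.1 The class

We build a class for each $T$ and combine the classes at the end of this subsection.

Fix $T$ and let $N=T^3$. Consider words of length at most $T$ over the alphabet $[N]\cup\{*\}$, and let $\mathcal V$ be the set of words that end in $*$. The set of *objects* is the disjoint union $\mathcal O=[N]\sqcup\mathcal V$. Put $K=|\mathcal O|$.

Define finite sets by $\mathcal X_0=[K]$ and $\mathcal X_{k+1}=\mathcal X_k\times(2^{\mathcal X_k})^{[K]}$. A *point* is a sequence
$$
x=(\nu_x,f_x^0,f_x^1,\dots),
$$
consisting of a name $\nu_x\in[K]$ and tables $f_x^k:[K]\to2^{\mathcal X_k}$. Its $k$th truncation is $x|_k=(\nu_x,f_x^0,\dots,f_x^{k-1})\in\mathcal X_k$. The space of points is a countable product of finite sets.

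With $\triangle$ denoting symmetric difference, the *secret* of two points is
$$
D(x,x')=\big\{z:\ z|_k\in f_x^k(\nu_{x'})\,\triangle\,f_{x'}^k(\nu_x)\ \text{ for all }k\ge0\big\}.
$$
Let $\mathcal H_T$ consist of the indicators of the finite sets $F$ of points that satisfy two conditions:

1. $D(x,x')\subseteq F$ for all distinct $x,x'\in F$.
2. Among any three distinct points of $F$, one belongs to the secret of the other two.

No three points are shattered. If some $F$ contains all three, then by condition 2 one of them lies in the secret of the other two. By condition 1, no hypothesis contains those two and omits the third.

The final class is the union of the classes $\mathcal H_T$ on the disjoint union of their domains, with each hypothesis extended by zero. A shattered set must lie in a single domain, since it receives the all-ones labeling. So the VC dimension remains at most two.

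### E.2 A random instance

For $v\in\mathcal V$, let $A(v)$ be the set of proper prefixes of $v$ that belong to $\mathcal V$. For each unordered pair of distinct objects, define $L(o,o')\subseteq\mathcal V$ as follows.

| Pair of objects | $L$ |
|---|---|
| $i,j\in[N]$ | $\emptyset$ |
| $i\in[N]$ and $v\in\mathcal V$, where the letter $i$ occurs in $v$ | $\emptyset$ |
| $i\in[N]$ and $v\in\mathcal V$, where the letter $i$ does not occur in $v$ | $A(v)$ |
| $v,v'\in\mathcal V$, where $v$ is a proper prefix of $v'$ | $A(v)$ |
| $v,v'\in\mathcal V$, where neither is a prefix of the other | $\mathcal V$ |

We draw a point $x_o=(\nu_o,f_o^0,f_o^1,\dots)$ for each object, one layer at a time. The names form a uniformly random bijection $\mathcal O\to[K]$.

Suppose that all the truncations $x_o|_k$ have been drawn. Set $f_o^k(\nu_o)=\emptyset$. Independently for each unordered pair $\{o,o'\}$, draw the two entries $f_o^k(\nu_{o'})$ and $f_{o'}^k(\nu_o)$ uniformly among the pairs of subsets of $\mathcal X_k$ that satisfy
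$$
f_o^k(\nu_{o'})\,\triangle\,f_{o'}^k(\nu_o)=\{x_v|_k:v\in L(o,o')\}. \tag{6}
$$
The right side involves only layers that have already been drawn. Given those layers, each of the two entries on its own is a uniformly random subset of $\mathcal X_k$.

We claim that
$$
D(x_o,x_{o'})=\{x_v:v\in L(o,o')\}. \tag{7}
$$
The inclusion $\supseteq$ follows from (6). Conversely, if $z$ is in the secret, then for each $k$ there is $v_k\in L(o,o')$ with $z|_k=x_{v_k}|_k$. Names are distinct, so all the $v_k$ equal one word $v$, and $z=x_v$.

Let $F=\{x_v:v\in\mathcal V\}$. Condition 1 holds by (7). For condition 2, take three distinct words of $\mathcal V$. If two of them are incomparable in the prefix order, their secret is all of $F$. Otherwise the three form a chain, and the point of the shortest word is in the secret of the other two.

We may thus take $h^*=\mathbf 1_F$. Let $\mu$ be uniform on $\{x_i:i\in[N]\}$. These points lie outside $F$, because their names differ from those of its points.

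### E.3 The adversary

The adversary maintains a word $w$. In round $t$, it tosses a fair coin $y_t$.

- If $y_t=0$, the round is natural. When nature draws $x_i$, the adversary records $w_t=i$. We put $o_t=i$.
- If $y_t=1$, the adversary records $w_t=*$ and injects $x_v$, where $v=w_1\cdots w_t$. We put $o_t=v$.

In both cases $X_t=x_{o_t}$ and $h^*(X_t)=y_t$. The word $w$ is independent of the random instance. Call $w$ *simple* if no letter of $[N]$ occurs in it twice.

**Lemma E.1.** *For a fixed simple word $w$ and $t\le T$, the law of $(X_1,\dots,X_t)$ depends on $w$ only through $y_1,\dots,y_{t-1}$.*

*Proof.* The objects $o_1,\dots,o_t$ are distinct. Let $r<s\le t$. If $y_r=0$, the pair $\{o_r,o_s\}$ falls under the first or second row of the table. If $y_r=1$, it falls under the third or fourth row, since $w$ is simple. Hence
$$
L(o_r,o_s)=\begin{cases}\emptyset&\text{if }y_r=0,\\ \{o_m:m<r,\ y_m=1\}&\text{if }y_r=1.\end{cases} \tag{8}
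$$
This set contains only objects from the stream, and its description does not involve $y_t$.

We now use induction on the layers. The names of $X_1,\dots,X_t$ form a uniformly random sequence of distinct elements of $[K]$, whatever $w$ is. Given the $k$th truncations of all objects, the tables $f^k$ of $X_1,\dots,X_t$ have the following law:

- The entry at a point's own name is empty.
- Each entry at a name not held by any of $X_1,\dots,X_t$ is uniform.
- For $r<s$, the two entries that link $X_r$ and $X_s$ are uniform subject to (6).

These choices are independent, because they come from different pairs of objects. By (8), this conditional law depends only on $X_1|_k,\dots,X_t|_k$ and $y_1,\dots,y_{t-1}$.

It follows that, for every $k$, the joint law of $X_1|_k,\dots,X_t|_k$ depends only on $y_1,\dots,y_{t-1}$. These laws determine the law of $(X_1,\dots,X_t)$. $\square$

Consider first a modified game in which the natural indices are drawn from $[N]$ without replacement, so that $w$ is always simple. Averaging over the random instance, Lemma E.1 shows that $y_t$ is a fair coin independent of $(X^t,y^{t-1})$. A prediction is then wrong with probability $1/2$. An abstention is charged when $y_t=0$, which also has probability $1/2$. The expected total error in the modified game is exactly $T/2$.

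The two games can be coupled to agree unless a natural index repeats. This happens with probability at most $\binom T2/N\le1/(2T)$. The total error lies in $[0,T]$, so its expectation in the true game is at least $T/2-1/2$.

This expectation is an average over instances. Some fixed instance, with its $\mu$, $h^*$ and adversary, therefore attains the bound. $\square$

## F Frequently Asked Questions

**Is $W$ an estimate of an oracle prior?** Our proofs never compare it with one. They use only the deterministic relations (1) and (2), together with exchangeability. This is why Theorem 5.1 holds even when most of the sample is injected.

**Why sum over all subsets $J$?** Under injections, the learner cannot tell which examples are safe to use for a prior. Summing avoids the choice and makes the prior symmetric in the data. The subsets that contribute have size at most $d$, which gives (2).

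**What remains open?** A factor of $\sqrt{\log(eT/d)}$ separates Theorem 5.1 from Proposition 5.2. The construction in Theorem 6.1 uses an uncountable domain, and we do not know whether a countable one suffices. Finally, computing $W$ directly takes $T^{O(d)}$ realizability queries, and we make no claim of efficiency when $d$ is large.
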